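# Maximum Integer Multicommodity Flow with Demand Bounds on a Bidirectional Cycle: Additive Error Two, and No Better Unless P = NP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a bidirectional cycle with integer capacities, one can decide in polynomial time whether an integer multicommodity flow meets given integer demands. One can also find a maximum integer flow in polynomial time when there are no demands. This paper asks how much can be routed when the demands are upper bounds. We show that this problem is strongly NP-hard, and we determine exactly how closely it can be approximated. A polynomial time algorithm routes at most two units less than the optimum. Unless P = NP, no polynomial time algorithm always routes at most one unit less than the optimum, even if all demands are one and all capacities are equal.

Keywords: Multicommodity Integer Flows, Bidirectional Cycles, Additive Approximation, NP-hardness

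## 1. Introduction

A bidirectional cycle has nodes $1,\dots,n$, where $n\ge3$ and indices are taken modulo $n$. Let $E$ be the set of its *links* $\{v,v+1\}$. A link $e$ consists of a clockwise arc of capacity $c^+(e)$ and a counterclockwise arc of capacity $c^-(e)$. Each commodity $i\in K$ has a source $s_i$, a sink $t_i\ne s_i$ and a demand $d(i)$. Several commodities may have the same source and sink. Capacities and demands are nonnegative integers, written in binary.

Let $P_i$ be the set of links on the clockwise path from $s_i$ to $t_i$. The counterclockwise path then uses the links $Q_i=E\setminus P_i$. We write $x(i)$ and $y(i)$ for the amounts sent on these two paths, and $z(K)$ for $\sum_{i\in K}z(i)$. The *load* of an arc is the total amount sent through it. A *flow* is a feasible solution of the following linear programming (LP) problem, and its *value* is $x(K)+y(K)$.

$$
\begin{aligned}
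\text{(P1)}\qquad \max\ \ & x(K)+y(K)\\
\text{s.t.}\ \ & \sum_{i:\,e\in P_i}x(i)\le c^+(e),\quad \sum_{i:\,e\in Q_i}y(i)\le c^-(e), && \forall e\in E\\
& x(i)+y(i)\le d(i),\quad x(i),y(i)\ge0, && \forall i\in K
\end{aligned}
$$

Myung [7] studied two integer multicommodity flow problems (IMFP) on this graph and solved both in polynomial time. The feasibility problem requires $x(i)+y(i)=d(i)$ for every $i$, so that one direction determines the other. The maximum IMFP has no demand constraints, so that the two directions are independent.

We consider their common generalization, which is to find an integer flow of maximum value in (P1). We call it the *bounded maximum IMFP* and denote its optimal value by OPT. It is the problem to be solved when the feasibility test fails and as much traffic as possible should still be carried. It is also implicit in [7]. There, feasibility is reduced to maximization by joining a new source $s_i'$ to $s_i$ with an arc of capacity $d(i)$, and it is noted that this changes the structure of the graph. The maximum IMFP on the cycle with these pendant sources is exactly the bounded maximum IMFP.

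Several neighbouring problems are well understood. When all demands must be met on a bidirectional cycle, Wilfong and Winkler [10] and Wan and Yang [9] minimized the largest load by rounding a fractional flow whose clockwise total is an integer. This method underlies the feasibility algorithm of [7] and the work of Becker *et al.* [4] on unsplittable flows. When every commodity has one prescribed path on the cycle, the maximization problem can be solved by the rounding method of Bartholdi *et al.* [3], and Adamy *et al.* [1] gave a combinatorial algorithm for unit demands. The case of unit capacities, that is, of disjoint paths on a cycle, is also polynomial [8].

The closest result we know is due to Anand and Erlebach [2]. On an undirected cycle with unit demands and arbitrary capacities, they choose both the accepted commodities and their routes, and accept at most three fewer than the optimum. We have not found a result on the complexity of the problem on a bidirectional cycle with arbitrary capacities. For recent work on cut conditions and integrality in general directed graphs, see [5].

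In this paper, we determine the best additive error for the bounded maximum IMFP on a bidirectional cycle, assuming P ≠ NP. Section 2 gives a polynomial time algorithm that finds an integer flow of value at least $\mathrm{OPT}-2$. Section 3 shows that the problem is strongly NP-hard, and that a polynomial time guarantee of $\mathrm{OPT}-1$ would imply P = NP. Both hardness results hold with unit demands and equal capacities. In particular, attaching pendant sources to a bidirectional cycle makes the maximum IMFP NP-hard.

## 2. An algorithm with additive error two

In this section we assume that the source-sink pairs are distinct. This loses nothing, because commodities with the same pair can be merged and an integer flow can be divided among them afterwards. Extending the terminology of [9], we call a flow *semi-integer* if both $x(K)$ and $y(K)$ are integers.

The algorithm starts from a maximum semi-integer flow. Either direction can be rounded without loss, but the two roundings together may exceed many demands. We therefore round only one direction and then optimize the other from scratch. The main point is that one of the two ways of doing so loses at most two units.

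A *segment* is a set of consecutive links other than $\emptyset$ and $E$. A family of segments is *proper* if no member contains another. Identify the cycle with $\mathbb R/n\mathbb Z$, and list a proper family as $J_1,\dots,J_m$ in the clockwise order of the first links. The members then lift to real intervals $[a_k,b_k]$, $k\in\mathbb Z$, with

$$a_k<a_{k+1},\qquad b_k<b_{k+1},\qquad a_{k+m}=a_k+n,\qquad b_{k+m}=b_k+n. \tag{1}$$

It follows that the members containing a given link are cyclically consecutive. It also follows that the complements $E\setminus J_k$, which lift to $[b_k,a_k+n]$, form a proper family with the same cyclic order.

Suppose that amounts $z(i)$ are sent on segments $J_i$, $i\in K$, that $z(K)$ is an integer, and that the segments with $z(i)\notin\mathbb Z$ form a proper family. Number these segments $1,\dots,m$ in cyclic order, and let $\alpha_k\in[0,1)$ be the fractional part of $z(1)+\dots+z(k)$. Thus $\alpha_0=\alpha_m=0$. The *rounding* $\hat z$ keeps the integer entries of $z$ and has

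$$\hat z(k)=z(k)+\alpha_{k-1}-\alpha_k,\qquad k=1,\dots,m. \tag{2}$$

The first two lemmas are forms of the known rounding method for circular matrices. We include their short proofs.

**Lemma 1:** (cf. Bartholdi *et al.* [3]) The vector $\hat z$ is integer, $\hat z(K)=z(K)$, and $\lfloor z(i)\rfloor\le\hat z(i)\le\lceil z(i)\rceil$ for every $i$. Every integer capacity respected by $z$ is respected by $\hat z$.

**Proof:** The number $\hat z(k)$ is the difference of the integer parts of two consecutive partial sums. Over cyclically consecutive indices, the sum of $\hat z(k)-z(k)$ telescopes to a difference of two of the $\alpha_k$. It is therefore less than one in absolute value, and it is zero over all indices. In particular, every entry and every load changes by less than one. □

For distinct segments $J_i$ and nonnegative integer vectors $c$ and $u$, consider the problem in a single direction.

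$$
\begin{aligned}
\text{(P2)}\qquad \max\ \ & z(K)\\
\text{s.t.}\ \ & \sum_{i:\,e\in J_i}z(i)\le c(e), && \forall e\in E\\
& 0\le z(i)\le u(i), && \forall i\in K
\end{aligned}
$$

We write $v(\mathrm{P1})$ and $v(\mathrm{P2})$ for the optimal LP values.

**Lemma 2:** (cf. [1, 3]) An integer solution of (P2) of value $\lfloor v(\mathrm{P2})\rfloor$ can be found in polynomial time.

**Proof:** Among the solutions of value $\lfloor v(\mathrm{P2})\rfloor$, find one that minimizes $\sum_i|J_i|z(i)$. If $z(i)$ and $z(j)$ were both noninteger and $J_j\subsetneq J_i$, moving a small amount from $i$ to $j$ would improve it. Hence Lemma 1 applies. □

For a flow $(x,y)$, let $F^+=\{i:x(i)\notin\mathbb Z\}$ and $F^-=\{i:y(i)\notin\mathbb Z\}$. The next lemma adapts the uncrossing argument of [9, 10] to flows that need not meet the demands.

**Lemma 3:** A maximum semi-integer flow has value at least $\lfloor v(\mathrm{P1})\rfloor-1$. In polynomial time we can find one with the following properties.

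(a) The families $\{P_i:i\in F^+\}$ and $\{Q_j:j\in F^-\}$ are proper.

(b) There are no $i\in F^+$ and $j\in F^-$ with $P_j\subsetneq P_i$.

**Proof:** Over the flows of value exactly $\lfloor v(\mathrm{P1})\rfloor$, the total $x(K)$ ranges over an interval, whose ends are found by two LP problems. If this interval contains an integer $p$, set $q=\lfloor v(\mathrm{P1})\rfloor-p$. Otherwise no semi-integer flow has value $\lfloor v(\mathrm{P1})\rfloor$. In that case take an optimal solution $(x^*,y^*)$ of (P1), and scale its two parts down to the totals $p=\lfloor x^*(K)\rfloor$ and $q=\lfloor y^*(K)\rfloor$. Then $p+q\ge\lfloor v(\mathrm{P1})\rfloor-1$. In both cases $p+q$ is the maximum value of a semi-integer flow.

Among the flows with $x(K)=p$ and $y(K)=q$, find one that minimizes $\sum_i\big(|P_i|x(i)+|Q_i|y(i)\big)$. We claim that

$$x(i)>0\ \text{ and }\ P_j\subsetneq P_i\quad\Longrightarrow\quad x(j)=d(j). \tag{3}$$

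Suppose that $x(j)<d(j)$. If $y(j)=0$, move a small amount of clockwise flow from $i$ to $j$. If $y(j)>0$, do the same and also move an equal amount of counterclockwise flow from $j$ to $i$, noting that $Q_i\subsetneq Q_j$. Either change preserves feasibility and both totals, and it lowers the objective. This proves (3).

If $x(j)=d(j)$, then $y(j)=0$ and $j\notin F^+\cup F^-$. So (3) gives (b) and the first half of (a). The second half of (a) is symmetric. □

The algorithm is as follows.

*Step 1.* Find a flow $(x,y)$ as in Lemma 3.

*Step 2.* Round $x$ to $\hat x$. Complete it with the counterclockwise flow given by Lemma 2 for $J_i=Q_i$, $c=c^-$ and $u=d-\hat x$.

*Step 3.* Round $y$ to $\hat y$. Complete it with the clockwise flow given by Lemma 2 for $J_i=P_i$, $c=c^+$ and $u=d-\hat y$.

*Step 4.* Return the better of the two integer flows.

To analyze it, take a proper family $\mathcal J=(J_1,\dots,J_m)$ in cyclic order and lengths $\ell(e)\ge0$ on the links. Put $f_k=\min\{1,\ell(J_k)\}$, where $\ell(J)=\sum_{e\in J}\ell(e)$, and put $f_{m+1}=f_1$. Define

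$$\operatorname{var}(\mathcal J,\ell)=\sum_{k=1}^m\max\{0,f_{k+1}-f_k\}=\sum_{k=1}^m\max\{0,f_k-f_{k+1}\}.$$

This quantity is zero for the empty family. It will bound the loss in Steps 2 and 3.

**Lemma 4:** Suppose that $\operatorname{var}(\mathcal J,\ell)>2$ for some $\ell\ge 0$.

(a) Two members of $\mathcal J$ are disjoint.

(b) If two segments together cover $E$, then one of them strictly contains a member of $\mathcal J$.

**Proof:** Spread the length of each link uniformly over it, and regard $\ell$ as a periodic measure on $\mathbb R$. With the notation of (1), let $k(\tau)$ be the index $k$ for which $b_k\le\tau<b_{k+1}$. Call the point $\tau$ *active* if $\ell[a_{k(\tau)},\tau]\le1$. Let $\mu$ be the restriction of $\ell$ to the active points. This measure is periodic and has no atoms. For every $k$,

$$\mu[b_k,b_{k+1}]=\min\{1,\ell[a_k,b_{k+1}]\}-\min\{1,\ell[a_k,b_k]\}\ \ge\ \max\{0,f_{k+1}-f_k\}.$$

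Hence $\mu$ gives the whole cycle a mass greater than two.

We claim that an interval $[a,b]$ with $\mu[a,b]>1$ strictly contains some $[a_k,b_k]$. The points $\tau\in[a,b]$ with $\ell[a,\tau]\le1$ have total $\ell$-measure at most one. So there is an active point $\tau\in[a,b]$ with $\ell[a,\tau]>1$. Since $\ell[a_{k(\tau)},\tau]\le1$, we have $a<a_{k(\tau)}$. Also $b_{k(\tau)}\le\tau\le b$, which proves the claim.

For (a), choose $\tau$ with $\mu[0,\tau]=\mu[\tau,n]>1$ and apply the claim to both intervals. For (b), one of the two segments has $\mu$-mass greater than one, and the claim applies to it. □

**Theorem 1:** For integer capacities and demands, the algorithm runs in polynomial time and returns an integer flow whose value is at most two less than that of a maximum semi-integer flow. In particular, its value is at least $\mathrm{OPT}-2$ and at least $\lfloor v(\mathrm{P1})\rfloor-3$.

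**Proof:** Feasibility and the running time follow from Lemmas 1–3. Let $p=x(K)$ and $q=y(K)$. Consider the families
$$\mathcal Q=\{Q_i:i\in F^+\},\qquad \mathcal P=\{P_j:j\in F^-\}.$$
They consist of the complements of the segments in Lemma 3(a), so they are proper.

At least one of them has variation at most two for every $\ell\ge0$. Otherwise Lemma 4(a) gives $i,i'\in F^+$ with $Q_i\cap Q_{i'}=\emptyset$, that is, $P_i\cup P_{i'}=E$. By Lemma 4(b) for $\mathcal P$, one of $P_i$ and $P_{i'}$ strictly contains some $P_j$ with $j\in F^-$. This contradicts Lemma 3(b).

By symmetry, assume that $\operatorname{var}(\mathcal Q,\ell)\le2$ for every $\ell\ge0$. Consider the problem (P2) of Step 2. By LP duality there are lengths $\ell\ge0$ such that, with $f_i=\min\{1,\ell(Q_i)\}$,

$$v(\mathrm{P2})=\sum_{e\in E}c^-(e)\ell(e)+\sum_{i\in K}\big(d(i)-\hat x(i)\big)(1-f_i).$$

Since $y$ respects $c^-$, the first sum is at least $\sum_i y(i)\ell(Q_i)\ge\sum_i y(i)f_i$. In the second sum, $d(i)-\hat x(i)\ge y(i)-(\hat x(i)-x(i))$ and $1-f_i\ge0$. Using $\hat x(K)=x(K)$, we obtain

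$$v(\mathrm{P2})\ge q+\sum_{i\in F^+}\big(\hat x(i)-x(i)\big)f_i .$$

Number $F^+$ as in the rounding of $x$. This is also the cyclic order of $\mathcal Q$. By (2), the last sum equals

$$\sum_{k=1}^m(\alpha_{k-1}-\alpha_k)f_k=\sum_{k=1}^m\alpha_k(f_{k+1}-f_k)\ \ge\ -\operatorname{var}(\mathcal Q,\ell)\ \ge\ -2 .$$

As $q$ is an integer, $\lfloor v(\mathrm{P2})\rfloor\ge q-2$. So Step 2 gives an integer flow of value at least $p+q-2$. Finally, $p+q\ge\mathrm{OPT}$ because integer flows are semi-integer, and $p+q\ge\lfloor v(\mathrm{P1})\rfloor-1$ by Lemma 3. □

## 3. Hardness of additive error one

In this section we reduce from the independent set problem. Let $H$ be a graph on the vertices $1,\dots,r$ with $m\ge1$ triangles, numbered $0,\dots,m-1$, and let $1\le h\le r$.

We construct a cycle on which each direction can carry at most $p$ units, for a number $p$ given below. An integer flow of value at least $2p-1$ must carry exactly $p$ units in one direction. That direction will encode a set of $h$ vertices, and a triangle in this set will cost the other direction more than one unit. Either direction may be the full one, so we use two copies of one gadget, facing opposite ways.

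*Zones.* The cycle is divided into 42 sets of consecutive nodes, the *zones* $Z_0,\dots,Z_{41}$, in clockwise order and indexed modulo 42. The links between consecutive zones are the *border links*. Every commodity will have its source in some zone $Z_z$ and its sink in $Z_{z+20}$. Its clockwise path thus contains exactly 20 border links, and its counterclockwise path exactly 22.

Gadget 0 occupies the even zones, and its *main direction* is clockwise. Gadget 1 occupies the odd zones, and its main direction is counterclockwise. The direction opposite to the main direction of a gadget is its *test direction*. We now describe gadget $\sigma\in\{0,1\}$. Inside its zones, "before" and "after" always refer to its main direction.

*Stations.* Let $B=m\big((r+1)h+2\big)$ and $N=21B-1$. The gadget has *stations* $0,\dots,N$. Station $k$ consists of the consecutive nodes $(k,0),(k,1),\dots,(k,2r+1)$, in this order along the main direction, and it lies in the zone $Z_{\sigma+20k}$. Two stations share a zone exactly when their indices are congruent modulo 21. In each zone, the stations are placed in *decreasing* order of index along the main direction.

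*Commodities.* For $0\le k<N$, *group* $k$ consists of the commodities from station $k$ to station $k+1$. For each vertex $j$ of $H$, it contains a *vertex commodity*

$$V_{k,j}:\ (k,2j-1)\to(k+1,2j),\qquad\text{with demand }1.$$

For $0\le b<B$, *block* $b$ consists of the stations $21b,\dots,21b+20$. It is assigned the triangle numbered $b\bmod m$. If the vertices of this triangle are $j'<j''<j'''$, put

$$j_0=\dots=j_6=j',\qquad j_7=\dots=j_{13}=j'',\qquad j_{14}=\dots=j_{20}=j'''.$$

For $0\le\rho\le20$ and $k=21b+\rho$, the *test link* $e_\rho$ of the block joins $(k,2j_\rho-1)$ and $(k,2j_\rho)$. Each zone of the gadget contains exactly one test link of each block. For $0\le\rho\le19$, group $k=21b+\rho$ also contains two *auxiliary commodities*

$$L_k:\ (k,2j_\rho)\to(k+1,2r+1),\qquad M_k:\ (k,0)\to(k+1,2j_{\rho+1}-1),$$

each with demand 6. If $0\le\rho\le19$ and $j_\rho=j_{\rho+1}$, we call the index $\rho$ and the commodity $V_{21b+\rho,\,j_\rho}$ *critical* for the block. A block has 18 critical commodities, six for each vertex of its triangle.

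*Patterns.* For $\lambda\in[0,1]^r$, the *main pattern* of $\lambda$ sends $\lambda_j$ units of every $V_{k,j}$ in the main direction.

The *test pattern* of $\lambda$ is defined block by block. Let $\beta_\rho$ be the sum of $\lambda_{j_\pi}$ over the critical indices $\pi<\rho$, so that

$$0=\beta_0\le\beta_1\le\dots\le\beta_{20}=6(\lambda_{j'}+\lambda_{j''}+\lambda_{j'''}).$$

For $k=21b+\rho$ with $0\le\rho\le19$, the test pattern sends the following amounts in the test direction:

- $6-\beta_\rho$ units of $L_k$;
- $\beta_{\rho+1}$ units of $M_k$;
- $1-\lambda_{j_\rho}$ units of $V_{k,j_\rho}$, if $\rho$ is critical.

The total of a group in the test pattern does not depend on $\lambda$. It is 7 if $\rho$ is critical, 6 if $\rho\in\{6,13\}$, and 0 if $\rho=20$.

The *reference routing* uses, in both gadgets, the main pattern of the incidence vector of $\{1,\dots,h\}$ and the test pattern of $\lambda=0$. It may exceed some demands, and it serves only to define the capacities. In each direction its total is

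$$p=Nh+138B.$$

*Capacities.* The following arcs have capacity equal to their reference load, with the one exception stated in (C3).

(C1) Both arcs of every border link.

(C2) In each gadget, the main-direction arc of every link between two stations of the same zone, and of every link $\{(k,2u),(k,2u+1)\}$ with $1\le k\le N-1$ and $0\le u\le r$.

(C3) In each gadget, the test-direction arc of every test link, except that on $e_{20}$ of each block the capacity is the reference load plus 6.

Every other arc has capacity equal to the total demand, and so imposes no restriction. The size of the instance and all its numbers are polynomial in $r$.

The *excess* of a load, or of the total of a group in one direction, is its value minus its value in the reference routing. We will use flow conservation in the following form. Along either direction, the load changes at a node by the amount that starts there minus the amount that ends there, both taken in that direction. The same then holds for excesses.

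**Lemma 5:** Let $\lambda\in[0,1]^r$ have sum $h$, and have sum at most one on every triangle of $H$. The main and test patterns of $\lambda$, used in both gadgets, form a semi-integer flow of value $2p$. It is integer if $\lambda$ is integer.

**Proof:** Since $\beta_{20}\le6$ in every block, all amounts are nonnegative and the demands are respected. Every group has its reference total in each direction, so each direction carries $p$ units.

In a given direction, the commodities of a group either all use a given link or all avoid it, unless the link lies inside one of the two stations of the group. Hence the arcs of all border links and of all links between stations have excess zero.

Next consider a link $\{(k,2u),(k,2u+1)\}$ of (C2). In the main direction, $\lambda_1+\dots+\lambda_u$ units start in station $k$ before this link, and equally many end there. Its load therefore equals the load entering the station. The same is true in the reference routing, so its excess is zero.

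Finally consider the test-direction arc of $e_\rho$, in station $k=21b+\rho$. Only groups $k-1$ and $k$ can contribute to its excess. A commodity of group $k$ uses this arc if and only if its source is after $e_\rho$. A commodity of group $k-1$ uses it if and only if its sink is before $e_\rho$. Among the commodities of these groups that occur in the test pattern, only $L_k$ (for $\rho\le19$) and $M_{k-1}$ (for $\rho\ge1$) do so. For $\rho\le19$ they carry $(6-\beta_\rho)+\beta_\rho=6$ units, as in the reference routing. For $\rho=20$ the excess is $\beta_{20}\le6$. Hence (C3) holds. □

**Lemma 6:** Let $\varepsilon\in\{0,1\}$. From an integer flow of value at least $2p-\varepsilon$, we can find in polynomial time a set $U$ of $h$ vertices that contains at most $1+\varepsilon$ vertices of each triangle of $H$.

**Proof:** Summing the constraints (C1) in each direction gives $20x(K)\le20p$ and $22y(K)\le22p$. So one direction carries exactly $p$ units, and the other carries at least $p-\varepsilon$. Fix a gadget whose main direction carries $p$ units. In this proof, "main" and "test" refer to this gadget unless we say otherwise. Every main-direction border arc is saturated, and so has excess zero.

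*First we show that every group of the fixed gadget sends exactly $h$ units in the main direction.*

Let $\eta_k$ be the main-direction excess of group $k$, with $\eta_k=0$ for $k\notin\{0,\dots,N-1\}$. For $k\ge-1$ put
$$G_k=\eta_k+\eta_{k+21}+\eta_{k+42}+\cdots.$$
By conservation across a zone, the total excess of the groups starting in it equals that of the groups ending in it. So the sum of $\eta_k$ over a residue class modulo 21 has the same value $\Delta$ for every class. In particular, $G_{-1}=\Delta$.

The same argument, in the same direction, gives a common value $\Delta'$ for the other gadget. The total excess in this direction is zero, so $\Delta+\Delta'=0$. For the other gadget this is the test direction, in which the groups with $k\equiv20\pmod{21}$ have reference total zero. Hence $\Delta'\ge0$, and so $\Delta\le0$.

The stations before station $k$ in its zone are $k+21,k+42,\dots$. The main-direction arc leaving station $k$ therefore has excess $G_k-G_{k-1}$. By (C1) and (C2) this is at most zero for $0\le k\le N$. Thus

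$$0\ge\Delta=G_{-1}\ge G_0\ge\dots\ge G_N=0.$$

All $G_k$ vanish, and so does $\eta_k=G_k-G_{k+21}$. It also follows that the main-direction arc entering each station has excess zero.

*Next we find the set $U$.*

For $0\le k<N$ and $0\le u\le r$, let $S_k(u)$ be the main-direction flow of group $k$ whose source is among $(k,0),\dots,(k,2u)$. Let $T_k(u)$ be the main-direction flow of group $k$ whose sink is among $(k+1,0),\dots,(k+1,2u)$.

The commodity $V_{k,j}$ is counted in both quantities if $j\le u$, and in neither otherwise. The commodity $L_k$ is never counted in $T_k(u)$, and $M_k$ is always counted in $S_k(u)$. Hence $T_k(u)\le S_k(u)$. If equality holds for all $u$, then $L_k$ and $M_k$ send nothing in the main direction, as we see by taking $u=r$ and $u=0$.

For $1\le k\le N-1$, the main-direction arc of $\{(k,2u),(k,2u+1)\}$ has excess $S_k(u)-T_{k-1}(u)$. By (C2),

$$S_k(u)\le T_{k-1}(u)\le S_{k-1}(u). \tag{4}$$

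So $\Phi_k=\sum_{u=0}^rS_k(u)$ is a nonincreasing sequence of integers between $0$ and $(r+1)h$. Consider the $(r+1)h+2$ indices $21m\gamma$ with $\gamma=0,\dots,(r+1)h+1$. They are all at most $N-1$, and $\Phi$ must take the same value at two consecutive ones, say $21m\gamma$ and $21m(\gamma+1)$.

By (4), the functions $S_k$ and $T_k$ with $21m\gamma\le k<21m(\gamma+1)$ are all equal to one function $S$. In these groups the auxiliary commodities send nothing in the main direction, and $V_{k,j}$ sends $S(j)-S(j-1)\in\{0,1\}$ units. Let
$$U=\{j:S(j)-S(j-1)=1\}.$$
Every group sends $h$ units, so $|U|=h$.

*Finally we bound the number $\nu$ of vertices that $U$ contains from a given triangle.*

The triangle is assigned to some block $b$ with $m\gamma\le b<m(\gamma+1)$. Of the 18 critical commodities of this block, $6\nu$ have used their whole demand in the main direction. Together, the 18 therefore send at most $18-6\nu$ units in the test direction.

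We count the test links of block $b$ on each test-direction path. Such a path contains $2w$ border links, where $w=11$ if the fixed gadget is gadget 0 and $w=10$ otherwise. It passes completely through $2w-1$ zones, which belong alternately to the two gadgets. For a commodity of the other gadget, the count is therefore exactly $w$.

For a commodity of the fixed gadget, the count is $w-1$, plus one if its source is after the test link of block $b$ in the source zone, plus one if its sink is before the test link of block $b$ in the sink zone. Stations with index below $21b$ lie after these links, and stations with index above $21b+20$ lie before them. This gives the following counts for group $k$.

- If $k<21b-1$ or $k>21b+20$, the count is exactly $w$.
- If $k=21b-1$ or $k=21b+20$, the count is at least $w$. These groups have no test-direction flow in the reference routing.
- If $k=21b+\rho$ with $0\le\rho\le19$, the count is exactly $w$ for $L_k$ and $M_k$. For $V_{k,j}$ it is $w-1$ if $j_{\rho+1}\le j\le j_\rho$, and at least $w$ otherwise. Since $j_\rho\le j_{\rho+1}$, the count $w-1$ occurs exactly for the critical commodities.

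Thus the reference loads of the 21 test-direction arcs on $e_0,\dots,e_{20}$ sum to $wp-18$. By (C3), their capacities sum to $wp-12$. Their loads under the given flow sum to at least $w(p-\varepsilon)-(18-6\nu)$. Comparing the two sums gives

$$6\nu\le6+w\varepsilon\le6+11\varepsilon .$$

Since $\nu$ is an integer, $\nu\le1+\varepsilon$. □

We also use the following theorem, which derandomizes a result of Håstad [6]. It is stated for cliques in [11], and we apply it to the complement graph.

**Lemma 7:** (Zuckerman [11]) For every fixed $\theta>0$, it is NP-hard to approximate the maximum size of an independent set in a graph with $r$ vertices within a factor $r^{1-\theta}$.

**Theorem 2:** The bounded maximum IMFP on a bidirectional cycle is strongly NP-hard. Unless P = NP, no polynomial time algorithm always finds an integer flow of value at least $\mathrm{OPT}-1$. Both statements hold even if all demands are one and all arcs have the same capacity, which is part of the input.

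**Proof:** The independent set problem remains NP-hard when every edge lies in a triangle, since replacing each vertex by two adjacent twins preserves the maximum size of an independent set. For such a graph, Lemma 5 and Lemma 6 with $\varepsilon=0$ show that $\mathrm{OPT}\ge2p$ if and only if there is an independent set of size $h$. All numbers in the instance are polynomially bounded, so the first statement follows.

For the second statement, recall the standard fact that an independent set of size at least $\lfloor\sqrt h\rfloor$ can be found in polynomial time in a triangle-free graph with $h$ vertices. If some vertex has that many neighbours, take its neighbours. Otherwise the greedy algorithm succeeds.

Suppose that a polynomial time algorithm always attains $\mathrm{OPT}-1$. Let $H$ be any graph with $r$ vertices, and let $h^*$ be the maximum size of an independent set in it. If $H$ has no triangle, apply the fact above to $H$ itself. Otherwise run the algorithm on our instance for each $h=1,\dots,r$. Whenever it returns a value of at least $2p-1$, Lemma 6 gives $h$ vertices that induce a triangle-free graph, and we apply the fact to that graph. By Lemma 5, this happens for $h=h^*$. In either case we obtain an independent set of size at least

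$$\lfloor\sqrt{h^*}\rfloor\ \ge\ \frac{h^*}{2\sqrt r}.$$

By Lemma 7, P = NP.

It remains to make the capacities equal and the demands one. We use the familiar device of filling arcs with short commodities. Let $C$ be the largest capacity. Raise the capacity $c(a)$ of each arc $a$ to $C$, and add a commodity from the tail of $a$ to its head with demand $C-c(a)$. Call a unit of this commodity *direct* if it is sent on $a$. Let $\Gamma$ be the total added demand. The new optimum is at least $\mathrm{OPT}+\Gamma$.

Conversely, take an integer flow of the new instance in which some added unit, belonging to an arc $a$, is not direct. If $a$ has spare capacity, make the unit direct. Otherwise $a$ carries a unit of another commodity $i$, and that unit is not direct. Remove it, and make the added unit direct. If the added unit was previously sent the long way round, send the removed unit of $i$ on its other path. That path is contained in the long path just vacated.

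Each such step preserves feasibility, does not decrease the value, and increases the number of direct units. After at most $\Gamma$ steps all added units are direct. Deleting them leaves a flow of the original instance. So the new optimum is exactly $\mathrm{OPT}+\Gamma$, and the conversion does not increase the additive error.

Finally, replace each commodity $i$ by $d(i)$ copies with demand one. All numbers are polynomial in $r$, so these changes take polynomial time. □

The construction also shows, without any complexity assumption, that the loss of two from a semi-integer flow in Theorem 1 cannot be reduced. Let $H$ be the complete graph on nine vertices, and let $h=3$. Lemma 5 with $\lambda_j=1/3$ gives a semi-integer flow of value $2p$. Any three vertices form a triangle, so by Lemma 6 every integer flow has value at most $2p-2$.
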